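# Reward Privacy of Decentralized TD Tracking and its Minimax Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper deals with the privacy of local rewards in decentralized temporal-difference (TD) learning with linear function approximation. Rewards are never transmitted, and every message blends the contributions of many agents. We ask how many agents it takes for this blending to hide a reward. With $d$ generic features and symmetric weights, the largest minimax error that an $N$-agent network can force on an observer of one agent is shown to be $(1+N^{-1/m})^{-m}$ times the reward range, up to factors polynomial in $d$ and $\log N$. Here $m=d$ for consensus-type TD learning, whereas $m=2d$ for TD tracking. Even an inverse-polynomial uncertainty therefore takes $d^{(1+o(1))d}$ agents without the tracker, and $d^{(2+o(1))d}$ agents with it. The upper bound is attained by an explicit decoder that knows neither the graph nor its weights. Its analysis rests on a sharp maximum-norm inequality for Chebyshev polynomials of symmetric stochastic matrices.

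## 1 Introduction

In cooperative multi-agent reinforcement learning, several agents act in a common environment, and each receives a reward that the others do not see. Evaluating their joint policy amounts to estimating the value function of the average reward. TD learning [17] can be decentralized for this purpose by letting neighbors average their parameters, which yields decentralized TD learning (DTDL) [5, 15]. The decentralized TD tracker (DTDT) of Wang, Lu, Giannakis, Tesauro, and Sun [18] also exchanges an estimate of the network-wide TD direction. It has since been extended to directed networks [21]. Data privacy is among the benefits claimed for DTDT in [18], although the analysis there concerns convergence only.

Keeping data local does not by itself keep them secret [22], and several works have examined what decentralized messages disclose. Topological conditions that prevent reconstruction of subgradients are given in [20], where subgradients are arbitrary unknown vectors. Modifications of gradient tracking that protect local gradients can be found in [7, 19]. On the side of attacks, the closest work is [6]. It recovers fixed private values from gossip iterates using a known mixing matrix, and handles gradient descent by modeling each gradient as a constant plus noise. Differential privacy [4] and mutual information [14] have also been used to bound leakage when exact recovery fails.

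These results leave the accuracy of reward reconstruction undetermined, for two reasons: i) rewards depend on private actions and may change arbitrarily between slots, so every slot brings $N$ new unknowns; and ii) TD updates are not arbitrary vectors, because each is a private scalar times a feature vector known to everybody. The first property suggests that a moderately large network hides its members. The second works against this.

In this paper, we quantify the outcome. We first show that the tracker attaches a time stamp to every feature vector, which doubles the dimension available to an observer. We then determine the minimax reconstruction error on any given network, up to factors polynomial in the feature dimension and the network mixing time (Theorem 1). Our main results identify the largest such error over all symmetric networks of a given size, along with a decoder that attains it (Theorems 2 and 3). To our knowledge, these are the first matching bounds on the accuracy of reward reconstruction for either algorithm.

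The decoder filters the messages with a polynomial, an idea familiar from finite-time consensus [16]. Chebyshev polynomials of reversible chains go back to Carne [3], but the usual spectral bound on them becomes vacuous at $N=4^m$. Reaching the true scale $m^{(1+o(1))m}$ requires an inequality that we have not found in the literature (Lemma 4). Its proof borrows the two-point reduction used for symmetric Markov semigroups on $L^p$ [10, 8], and lets the exponent $p$ vary along a contour.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_\infty$ denotes the maximum norm or its induced operator norm. The largest Euclidean norm of a row of $X$ is $\|X\|_{2,\infty}$, so that $\|MX\|_{2,\infty}\le\|M\|_\infty\|X\|_{2,\infty}$. We write $e_n$ for a coordinate vector, $J:=\mathbf 1\mathbf 1^\top/N$, and $T_l$ for the Chebyshev polynomial with $T_l(\cosh w)=\cosh lw$. Logarithms are natural, and $C$ is an absolute constant that may change between occurrences.

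## 2 Preliminaries

### 2.1 Decentralized TD learning and tracking

Consider $N\ge2$ agents observing one state trajectory $s_0,s_1,\dots$, with features $\phi_t:=\phi(s_t)\in\mathbb R^d$, $d\geq 2$. In slot $t$, agent $n$ receives a reward $r_t^n\in[0,r_{\max}]$. Let $r_t\in\mathbb R^N$ collect these rewards, and set $\xi_t:=\gamma\phi_{t+1}-\phi_t$, where $\gamma\in[0,1)$ is the discount factor.

The local parameters $\theta_t^n$ and trackers $\psi_t^n$ form the rows of $\Theta_t,\Psi_t\in\mathbb R^{N\times d}$. Starting from $\Theta_0=\mathbf 1\theta_0^\top$ and $\Psi_0=G_0=0$, DTDT [18, Alg. 1] runs

$$
\begin{aligned}
\Theta_{t+1}&=W\Theta_t+\alpha\Psi_t, &\qquad \delta_t&=r_t+\Theta_{t+1}\xi_t,\\
\Psi_{t+1}&=W\Psi_t+G_{t+1}-G_t, & G_{t+1}&=\delta_t\phi_t^\top ,
\end{aligned}\tag{1}
$$

where $\delta_t$ is the vector of TD errors. Agent $n$ broadcasts $(\theta_t^n,\psi_t^n)$. Under DTDL it broadcasts only $\theta_t^n$, and

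$$
\Theta_{t+1}=W\Theta_t+\alpha\delta_t\phi_t^\top,\qquad \delta_t=r_t+\Theta_t\xi_t. \tag{2}
$$

The next two assumptions are in force throughout.

**Assumption 1** (*Network*). *The matrix $W$ is nonnegative and doubly stochastic, and $\eta:=\|W-J\|<1$.*

**Assumption 2** (*Normalization*). *The features satisfy $\|\phi(s)\|\le1$, and $0<\alpha\le1$.*

We measure mixing by $\tau_W:=\sum_{j\ge0}\|W^j-J\|_\infty$. Since the $j$-th term is at most $\min\{2,\sqrt N\eta^j\}$, it holds that $1\le\tau_W\le C\log N/(1-\eta)$.

### 2.2 Observers and reward uncertainty

An observer knows the trajectory, the features, and $W,\alpha,\gamma,\theta_0$. It records all broadcasts of a nonempty set $\mathcal O$ of agents, which we call the *transcript*. A wiretap on agent $n$ has $\mathcal O=\{n\}$, and every neighbor of $n$ sees at least this much. The *uncertainty* of $r_k^n$ is the minimax error

$$
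U:=\inf_{\hat r}\ \sup_{r_0,r_1,\ldots\in[0,r_{\max}]^N}\big|\hat r(\text{transcript})-r_k^n\big| .
$$

Call a run of (1) or (2) *silent* if it has $\theta_0=0$, arbitrary real rewards, and an identically zero transcript. By linearity, two runs share a transcript exactly when their difference is silent. The best estimator returns the midpoint of the values consistent with the transcript. Moreover, any stream $r$ bounded by $r_{\max}$ is the difference of the admissible streams $(r_{\max}\mathbf 1\pm r)/2$. Hence

$$
U=\tfrac12\sup\big\{|r_k^n|:\ \text{silent runs with }\|r_t\|_\infty\le r_{\max}\text{ for all }t\big\}. \tag{3}
$$

## 3 Time stamps and Chebyshev reward decoding

### 3.1 The tracker as a time stamp

Fix the target slot $k$. For DTDL, define

$$
m:=d,\qquad f_t:=\phi_t,\qquad X_t:=(\Theta_t-\Theta_0)/\alpha .
$$

For DTDT, let $S_t:=\sum_{j\le t}\Psi_j$ and $M_t:=\alpha^{-1}\sum_{j\le t}(\Theta_j-\Theta_0)$, and define

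$$
m:=2d,\qquad f_t:=\begin{bmatrix}\phi_t\\(t-k)\phi_t\end{bmatrix},\qquad X_t:=\big[\,S_t,\ \ (t-k)S_t-M_{t+1}\big].
$$

In both cases $f_t\in\mathbb R^m$ and $\|f_t\|\le1+|t-k|$.

**Lemma 1** (Time stamps). *For both algorithms, $X_0=0$ and*

$$
X_{t+1}=WX_t+\delta_tf_t^\top. \tag{4}
$$

*The broadcasts of agent $n$ and the $n$-th rows of $\{X_t\}_t$ determine each other. For DTDT, with $R_t:=[(t-k)I,\,-I]^\top$ and $X_{-1}:=0$, it holds that*

$$
\Theta_{t+1}-\Theta_0=\alpha(X_tR_t-X_{t-1}R_{t-1}). \tag{5}
$$

To an observer, DTDT is thus plain consensus driven by $2d$-dimensional features. All results below apply to both algorithms, with the respective value of $m$.

### 3.2 Chebyshev reward decoding

Projecting (4) on a suitable direction removes the recent TD errors of all agents at once. Older TD errors can then be suppressed by a monic polynomial that is small at $W$. For $l\ge1$ and $h\ge13$, we use

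$$
q_l(z):=\frac{2\,T_l(z\cosh\beta_l)}{(2\cosh\beta_l)^l},\quad \beta_l:=\frac{\log N}{2l},\qquad
P_h(z)=\sum_{j=0}^hp_jz^j:=(z^2-1)^6q_{h-12}(z). \tag{6}
$$

Both polynomials are monic, and neither depends on $W$. The decoder is listed as Alg. 1.

---

**Algorithm 1** Chebyshev decoding of $r_k^n$ from the DTDT broadcasts of agent $n$

1. **Input:** window length $13\le h\le k+1$, the features, and $N,\alpha,\gamma$. Set $t_0=k-h+1$.
2. Find the shortest $a$ with $a^\top f_k=1$ and $a^\top f_t=0$ for $t_0\le t<k$.
3. For $t=t_0,\dots,k+1$, form $u_t=\sum_{j=t_0+1}^t\psi_j^n$ and $x_t=\big[u_t;\ (t-k)u_t-\alpha^{-1}\sum_{j=t_0+2}^{t+1}\theta_j^n\big]$.
4. **Output:** $\hat r=\sum_{j=0}^hp_j\,a^\top x_{t_0+j}-\xi_k^\top\theta_{k+1}^n$.

For DTDL, use $x_t=\theta_t^n/\alpha$ in step 3 and $\theta_k^n$ in step 4.

---

Let $\omega$ be the distance from $f_k$ to the span of $f_{t_0},\dots,f_{k-1}$. Step 2 is feasible exactly when $\omega>0$, and then $\|a\|=1/\omega$.

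### 3.3 Error characterization of the decoder

The vector $x_t$ differs from $X_t^\top e_n$ by an affine function of $t$. This difference does not affect the output, because $P_h(1)=P_h'(1)=0$. By (4) and the choice of $a$, we have $X_{t_0+j}a=W^jX_{t_0}a$ for $0\le j<h$, while $X_{k+1}a=W^hX_{t_0}a+\delta_k$. Since $P_h$ is monic,

$$
\hat r-r_k^n=e_n^\top P_h(W)X_{t_0}a . \tag{7}
$$

## 4 Minimax analysis of reward privacy

For matching bounds we use the following model of generic features on a large state space. The guarantee for Alg. 1 will not need it.

**Assumption 3** (*Generic features*). *The trajectory is fixed, $k\ge m$, and the states $s_{k-m},\dots,s_{k+m}$ are distinct. The vectors $\phi(s)$ are drawn independently and uniformly from the unit ball.*

Two auxiliary results apply to every network.

**Lemma 2** (Conditioning). *Under As. 3, for each $\nu\in(0,1)$ there is $1\le\kappa\le(2d/\nu)^C$ for which the following holds with probability at least $1-\nu/2$. Whenever $I$ consists of $m$ out of $m+1$ consecutive integers in $[k-m,k+m]$, the matrix $F_I:=[f_t]_{t\in I}$ is invertible and $\|F_I^{-1}\|\le\kappa$.*

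**Lemma 3** (Silent runs are bounded). *Let $\alpha\le1/(16\tau_W^2)$. Every silent run with $\sup_t\|r_t\|_\infty\le r_{\max}$ satisfies $\|\delta_t\|_\infty\le2r_{\max}$ for all $t$, and $\|X_t\|_{2,\infty}\le12\tau_W^2r_{\max}$ for $|t-k|\le m$.*

Lemmas 1–3 are proved in Appendices D–F.

### 4.1 A given network

Let $\mathcal K:=\{v\in\mathbb R^N:(W^jv)_o=0\text{ for all }o\in\mathcal O,\ 0\le j<m\}$ be the space of signals that stay invisible during $m$ rounds of averaging. Define

$$
D_m:=\max\big\{|(W^iv)_n|:\ v\in\mathcal K,\ \|v\|_\infty\le1,\ 0\le i\le m\big\}. \tag{8}
$$

**Theorem 1.** *Let As. 3 hold, and fix $W,\mathcal O,n,\alpha$ and $\nu\in(0,1)$. With $K:=(2d/\nu)^C$, it holds with probability at least $1-\nu$ that*

$$
K^{-1}r_{\max}D_m\ \le\ U\ \le\ K\tau_W^2\,r_{\max}D_m, \tag{9}
$$

*where the upper bound assumes $\alpha\le1/(16\tau_W^2)$. If $n\in\mathcal O$, the event of Lemma 2 alone suffices.*

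The proof is in Appendix A.

**Remark 1.** Adding the tracker replaces $D_d$ by $D_{2d}$ on every network. Suppose for instance that $\mathcal O=\{n\}$ is the end of a path with $N>2d$ agents and edge weights $w$. Then $\mathcal K$ consists of the vectors vanishing on the first $m$ vertices, so $D_m=w^m$ and $D_{2d}=D_d^2$.

### 4.2 The best symmetric network

We now ask how large the uncertainty of an observed agent can be made by designing the network. The answer involves

$$
\rho_m(N):=\big(1+N^{-1/m}\big)^{-m},\qquad 2^{-m}\le\rho_m(N)\le\sqrt N\,2^{-m}.
$$

For symmetric $W$, the spectral theorem gives $\|T_l(W)\|_\infty\le\sqrt N$. The next lemma shows that $W$ can be dilated by $\cosh\beta_l$ at almost no cost.

**Lemma 4** (Dilated Chebyshev inequality). *For every symmetric stochastic $N\times N$ matrix $W$ and every $l\ge1$,*

$$
\|T_l(W\cosh\beta_l)\|_\infty\le22(l+\log N)\sqrt N. \tag{10}
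$$

*Equivalently, $\|q_l(W)\|_\infty\le44(l+\log N)\rho_l(N)$.*

Applying the matrix in (10) to $\mathbf 1$ shows that its norm is at least $\sqrt N/2$, so only the prefactor can be improved. We also need a smoothing estimate, which follows from a standard entropy argument; compare [2].

**Lemma 5** (Smoothing). *For every symmetric stochastic $W$ and $j\ge0$, it holds that $\|W^j(I-W^2)\|_\infty\le\sqrt{2\log N/(j+1)}$.*

These lemmas are proved in Appendices G and H. Together with (7), they yield the following guarantee.

**Theorem 2.** *Let $W$ be symmetric, and let the trajectory, features, and real rewards be arbitrary with $\omega>0$. Put $\delta_{\max}:=\max_{t\le k}\|\delta_t\|_\infty$. Suppose each $\psi_t^n$ is read with error at most $\varepsilon$, and each $\theta_t^n$ with error at most $\alpha\varepsilon$. Then Alg. 1 satisfies*

$$
|\hat r-r_k^n|\le\frac{Ch^2}{\omega}\Big[(\log N)^4\rho_h(N)\,\delta_{\max}+1.21^h\,\varepsilon\Big]. \tag{11}
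$$

The proof is in Appendix B. The graph and its spectral gap enter (11) only through the size of the TD errors.

**Remark 2.** On the event of Lemma 2, one can take $h=m$ (if $m\ge13$) with $\omega\ge1/\kappa$. With tabular features, DTDL has $\omega=1$ if $s_k$ is absent from the preceding $h-1$ states, and DTDT has $\omega\ge1/\sqrt2$ if it occurs there at most once. Since $\rho_h(N)\ge2^{-h}$, a reading precision of $O(h)$ bits relative to $\delta_{\max}$ makes the second term of (11) no larger than the first.

Let $U^*(N)$ be the supremum of $U$ for $\mathcal O=\{n\}$, over all symmetric $N\times N$ matrices $W$ obeying As. 1 and all $0<\alpha\le1/(16\tau_W^2)$.

**Theorem 3.** *Let As. 3 hold and $\nu\in(0,1)$. With $K:=(2d/\nu)^C$ and probability at least $1-\nu$, it holds simultaneously for all $N>m$ that*

$$
K^{-1}\big(1+N^{-1/m}\big)^{-m}\ \le\ \frac{U^*(N)}{r_{\max}}\ \le\ K(\log N)^4\big(1+N^{-1/m}\big)^{-m}. \tag{12}
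$$

*The upper bound also holds for $2\le N\le m$.*

**Corollary 1** (Number of agents needed). *There is an absolute constant $A$ such that, under As. 3, the following holds with probability at least $1-1/d$. For all $A\log d\le L\le m/4$,*

$$
U^*(N)<e^{-L}r_{\max}\ \text{ if }N<\Big(\frac m{4L}\Big)^m,\qquad
U^*(N)\ge e^{-L}r_{\max}\ \text{ if }N\ge\Big(\frac{2m}L\Big)^m .
$$

Both statements are proved in Appendix C. Taking $L=A\log d$, an uncertainty of $d^{-A}r_{\max}$ requires $d^{(1+o(1))d}$ agents under DTDL and $d^{(2+o(1))d}$ agents under DTDT, and these numbers suffice. In this sense, tracking squares the size of the network needed to hide a reward. The extremal networks grow geometrically away from the observed agent, like the trees behind the Moore bound [1].

**Remark 3.** Symmetry cannot be dropped. On a ring of $2m+1$ agents, give weight $m/(m+1)$ to the next agent and $1/(m+1)$ to the previous one. The indicator of the agent $m$ steps ahead of $n$ lies in $\mathcal K$, so $D_m\ge(m/(m+1))^m\ge1/e$. By Theorem 1, this small network already has $U\ge r_{\max}/(eK)$.

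**Remark 4.** The upper bounds apply to rewards generated by any reward functions $r^n(s,a,s')$. The lower bounds perturb a constant stream in at most $m+2$ slots. Both resulting streams come from reward functions whenever the state–joint-action–state triples of those slots occur only once during the run.

## 5 Numerical illustration

The table evaluates the factor $\rho_m(N)$ in (12). Its first row uses the dimensions of the main experiment in [18].

| $d$ | $N$ | DTDL ($m=d$) | DTDT ($m=2d$) |
|---|---|---|---|
| 10 | $10^2$ | $7.5\times10^{-3}$ | $8.4\times10^{-6}$ |
| 10 | $10^9$ | $3.1\times10^{-1}$ | $2.3\times10^{-3}$ |
| 100 | $10^2$ | $7.7\times10^{-30}$ | $6.1\times10^{-60}$ |
| 100 | $10^9$ | $1.5\times10^{-26}$ | $1.5\times10^{-56}$ |

At $d=100$, growing the network from a hundred agents to a billion gains about three orders of magnitude, while adding the tracker loses thirty. These are evaluations of a formula, not simulations. Our prefactors are large and unoptimized, and they outweigh $\rho_m(N)$ at $d=10$.

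## 6 Closing discussion

This paper determined how accurately a local reward can be inferred from the messages of decentralized TD methods. The tracker doubles the effective feature dimension, and with symmetric weights an inverse-polynomial uncertainty requires superexponentially many agents. The matching bounds concern fixed weights, generic features, and stepsizes below $1/(16\tau_W^2)$. The decoder's guarantee needs only fixed symmetric weights and $\omega>0$. The optimal prefactors and the case of time-varying weights remain open. Lemma 4 may also be useful in the study of reversible Markov chains.

## Broader impact

Rewards can encode costs, preferences, or health outcomes, and the decoder described here could be misused to extract them. It is presented so that designers do not mistake averaging for protection. The lower bounds are worst-case statements, so the nonsymmetric weights of Remark 3 are no substitute for masking [12], secure aggregation [13], or differential privacy [4].

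---

# Supplementary Material

## A Proof of Theorem 1

We work on the event of Lemma 2, and write $F_j:=[f_j,\dots,f_{j+m-1}]$. Note that $\|\xi_t\|\le2$ for all $t$, and $\|f_t\|,\|R_t\|\le2m$ for $|t-k|\le m$. By Lemma 1, a run with $\theta_0=0$ is silent exactly when the rows of every $X_t$ indexed by $\mathcal O$ vanish.

*Upper bound.* Take a silent run as in (3), and put $B:=12\tau_W^2r_{\max}$. Fix $t\in\{k-1,k,k+1\}$.

For $t-m<j\le t$, let $a_j^\top$ be the last row of $F_j^{-1}$. Then $a_j$ is orthogonal to $f_j,\dots,f_{j+m-2}$, and it satisfies $a_j^\top f_{j+m-1}=1$ and $\|a_j\|\le\kappa$. By (4),

$$
X_{j+i}a_j=W^iX_ja_j,\qquad 0\le i<m .
$$

Silence therefore gives $X_ja_j\in\mathcal K$, and Lemma 3 gives $\|X_ja_j\|_\infty\le B\kappa$. Since $t-j+1\le m$, definition (8) yields

$$
|e_n^\top X_ta_j|\le B\kappa D_m,\qquad |e_n^\top WX_ta_j|\le B\kappa D_m . \tag{13}
$$

We next construct a basis dual to $\{a_j\}$. For $j=t-m+1$, set $g_j:=f_t$. For larger $j$, use $F_{j-1}$ to write $f_{j+m-1}=\sum_{i=j-1}^{j+m-2}c_if_i$ with $\|c\|\le2m\kappa$, and set

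$$
g_j:=f_{j+m-1}-\sum_{i=t}^{j+m-2}c_if_i=\sum_{i=j-1}^{t-1}c_if_i .
$$

The first expression, which also covers $j=t-m+1$, shows that $a_j^\top g_j=1$ and that $a_{j'}^\top g_j=0$ for $j<j'\le t$. The second shows that $a_{j'}^\top g_j=0$ for $t-m<j'<j$. Thus $\sum_ja_jg_j^\top=I$, and $\|g_j\|\le4m^3\kappa$. Combining this with (13),

$$
\|e_n^\top X_t\|,\ \|e_n^\top WX_t\|\le\Lambda:=4m^4\kappa^2BD_m .
$$

Since $\|f_k\|\ge1/\kappa$, recursion (4) gives $|\delta_k^n|\le2\kappa\Lambda$. By (5), or by $\Theta_k=\alpha X_k$ for DTDL, we also have $|r_k^n-\delta_k^n|\le6\alpha\Lambda\le\Lambda$. It follows from (3) that $U\le72m^4\kappa^3\tau_W^2r_{\max}D_m$.

*Lower bound.* Assume $D_m>0$. Choose $i$ and $v$ attaining (8) with $(W^iv)_n=D_m$. This choice does not depend on the features. Put $t_1:=k-i$. By Lemma 2, there is a unique relation

$$
\sum_{j=0}^mc_jf_{t_1+j}=0\quad\text{with }c_i=1,
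$$

and $\|c\|\le2\kappa$ because $\|f_k\|\le1$.

Prescribe $\delta_{t_1+j}:=c_jW^jv$ for $0\le j\le m$, and $\delta_t:=0$ otherwise. Any sequence of TD errors is realized by a run with $\theta_0=0$, since one can solve successively for $r_t$ in (1) or (2). By (4),

$$
X_{t_1+j+1}=W^jv\,\Big(\sum_{j'=0}^{j}c_{j'}f_{t_1+j'}\Big)^{\!\top},\qquad0\le j\le m .
$$

For $j<m$ the observed rows vanish because $v\in\mathcal K$. For $j=m$ the whole matrix vanishes, and it stays zero afterwards. The run is therefore silent. Moreover, $\|X_t\|_{2,\infty}\le6m^{3/2}\kappa$, so Lemma 1 gives $\|\Theta_t\|_{2,\infty}\le24m^{5/2}\kappa$ and $\|r_t\|_\infty\le50m^3\kappa$. Rescaling the run and using (3),

$$
U\ge\frac{r_{\max}\,|r_k^n|}{100\,m^3\kappa}. \tag{14}
$$

If $n\in\mathcal O$, then $\theta_t^n\equiv0$ and $r_k^n=\delta_k^n=D_m$, which completes this case.

Otherwise, condition on the direction of $\phi_k$ and on the other features in the window. The remaining variable $\varrho:=\|\phi_k\|$ has density at most $d$ on $[0,1]$. The coefficients $c_j$ with $j\ne i$ are proportional to $\varrho$, and hence so are $X_k$ and $X_{k-1}$. The vector $\xi_k$ is affine in $\varrho$. Thus $r_k^n$ is a polynomial in $\varrho$ of degree at most two with constant term $D_m$; that is,

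$$
r_k^n=D_m(1-z_1\varrho)(1-z_2\varrho),\qquad z_1,z_2\in\mathbb C .
$$

For $u\le1/2$, the set $\{\varrho\in[0,1]:|1-z\varrho|\le u\}$ is empty unless $|z|\ge1/2$, so its length is at most $4u$. Hence $|r_k^n|\ge u^2D_m$ except with probability $8du$. Taking $u=\nu/(16d)$ in (14) finishes the proof. ∎

## B Proof of Theorem 2

Suppose first that $\varepsilon=0$. Unrolling (4) in (7) gives

$$
\hat r-r_k^n=\sum_{j=0}^{t_0-1}e_n^\top q_{h-12}(W)\,(W^2-I)^6W^j\,\delta_{t_0-1-j}\ f_{t_0-1-j}^\top a .
$$

Here $|f_{t_0-1-j}^\top a|\le(1+h+j)/\omega\le2h(j+1)/\omega$. Applying Lemma 5 six times with exponent $\lfloor j/6\rfloor$ yields

$$
\|(W^2-I)^6W^j\|_\infty\le\Big(\frac{12\log N}{j+1}\Big)^3 .
$$

Summing over $j$ and using Lemma 4, we obtain

$$
|\hat r-r_k^n|\le\frac{4h}\omega(12\log N)^3\cdot44(h+\log N)\,\rho_{h-12}(N)\,\delta_{\max}.
$$

The derivative of $l\log(1+N^{-1/l})$ with respect to $l$ is the binary entropy of $1/(1+N^{1/l})$, which is at most $\log2$. Therefore $\rho_{h-12}(N)\le2^{12}\rho_h(N)$, and the first term of (11) follows.

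Reading errors change each $x_t$ by at most $3h^2\varepsilon$, and the last term in step 4 by at most $2\varepsilon$. The nonzero coefficients of $q_l$ have degrees of equal parity and alternate in sign. With $c=\cosh\beta_l\ge1$, their absolute values thus sum to

$$
|q_l(\mathrm i)|\le2\Big(\frac{c+\sqrt{c^2+1}}{2c}\Big)^l\le2\cdot1.21^l .
$$

Hence $\sum_j|p_j|\le128\cdot1.21^h$. Since $\|a\|=1/\omega\ge1$, this gives the second term of (11). ∎

## C Proofs of Theorem 3 and Corollary 1

We work on the event of Lemma 2, which involves neither $N$ nor $W$.

*Upper bound.* If $m\le12$, it suffices to note that $U\le r_{\max}/2$ and $\rho_m(N)\ge2^{-12}$. Otherwise, apply Theorem 2 with $h=m$ and $\varepsilon=0$ to a silent run as in (3). The decoder outputs $0$. Lemma 2 gives $\omega\ge1/\kappa$, and Lemma 3 gives $\delta_{\max}\le2r_{\max}$. Thus

$$
|r_k^n|\le Cm^2\kappa(\log N)^4\rho_m(N)\,r_{\max}.
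$$

*Lower bound.* By the case $n\in\mathcal O$ of Theorem 1, it suffices to exhibit a symmetric $W$ with $D_m\ge\rho_m(N)/(9m^2)$.

If $m<N<3m^2$, take the path with edge weights $1/2$ and loops of weight $1/2$ at both ends, and let $n$ be an end. By the computation in Remark 1, $D_m=2^{-m}\ge\rho_m(N)/\sqrt N$, which is enough.

If $N\ge3m^2$, let $b:=(N/(3m^2))^{1/m}\ge1$. Split the agents into layers $V_0,\dots,V_m$ with $n\in V_0$. For $j<m$, let $V_j$ have $N_j:=\lceil mb^j\rceil$ agents, and put the remaining $N_m$ agents in $V_m$. Then $N_m\ge3m^2b^m-m(mb^m+1)\ge mb^m$.

For $0\le j<m$, set $c_j:=mb^{j+1}/(1+b)$, and join every agent of $V_j$ to every agent of $V_{j+1}$ with weight $c_j/(N_jN_{j+1})$. With $c_{-1}=c_m=0$, an agent of $V_j$ has total edge weight

$$
\frac{c_{j-1}+c_j}{N_j}\le\frac{mb^j}{N_j}\le1 .
$$

Place the remaining weight on the diagonal. The resulting matrix is symmetric, stochastic, and irreducible, with $W_{nn}>0$, so As. 1 holds.

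The indicator of $V_m$ lies in $\mathcal K$, because $V_m$ is at distance $m$ from $n$. Therefore

$$
D_m\ge\prod_{j=0}^{m-1}\frac{c_j}{N_j}\ge\Big(1+\frac1m\Big)^{-m}\Big(1+\frac1b\Big)^{-m}\ge\frac{\rho_m(N)}{3e\,m^2},
$$

where the last step uses $1+1/b\le(3m^2)^{1/m}(1+N^{-1/m})$. This proves Theorem 3.

*Corollary 1.* Take $\nu=1/d$. Choose $A\ge1$ large enough that $L\ge A\log d$ implies $K\le e^{L/2}$, as well as $K(\log N)^4\le e^L$ for all $N\le m^m$. Since $x/2\le\log(1+x)\le x$ on $[0,1]$,

$$
\tfrac m2N^{-1/m}\le\log\frac1{\rho_m(N)}\le mN^{-1/m}.
$$

If $N<(m/(4L))^m$, then $N\le m^m$ and $\rho_m(N)<e^{-2L}$. If $N\ge(2m/L)^m$, then $N>m$ and $\rho_m(N)\ge e^{-L/2}$. Both claims now follow from (12). ∎

## D Proof of Lemma 1

For DTDL, (4) is a restatement of (2), since $W\Theta_0=\Theta_0$. For DTDT, summing (1) over time gives

$$
S_{t+1}=WS_t+G_{t+1},\qquad M_{t+1}=WM_t+S_t,\qquad S_0=M_0=M_1=0. \tag{15}
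$$

Let $Z_t:=(t-k)S_t-M_{t+1}$. Then

$$
Z_{t+1}=(t+1-k)S_{t+1}-WM_{t+1}-S_{t+1}=WZ_t+(t-k)G_{t+1}.
$$

Together with the first identity in (15), this is (4).

Each row of $X_t$ is a function of the corresponding agent's broadcasts. Conversely, $\Psi_{t+1}=S_{t+1}-S_t$, $M_{t+1}=X_tR_t$, and $\Theta_{t+1}-\Theta_0=\alpha(M_{t+1}-M_t)$ hold row by row. The last two identities also give (5). ∎

## E Proof of Lemma 2

Let $v_d$ be the volume of the unit ball. The ball contains a double cone over its equatorial section, so $v_d\ge2v_{d-1}/d$. Each one-dimensional marginal of a uniform $\phi$ therefore has density at most $d/2$, and

$$
\Pr\big(|x^\top\phi|<u\|x\|\big)\le du\qquad\text{for fixed }x\text{ and }0<u\le1. \tag{16}
$$

The norm of a row of an inverse matrix is the reciprocal of the distance from the corresponding column to the span of the others. Hence, by (16), a matrix of $d$ independent features has an inverse of norm at most $\sqrt d/u$, except with probability $d^2u$. This treats a single set $I$ for DTDL.

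For DTDT, fix $I$ and $j\in I$. Let $[a;b]$ be a unit vector orthogonal to all $f_i$ with $i\in I\setminus\{j\}$, chosen as a function of those vectors. Put $x:=a+(j-k)b$. Orthogonality reads $x^\top\phi_i+(i-j)b^\top\phi_i=0$, so

$$
|b^\top\phi_i|\le\|x\|\qquad\text{for all }i\in I\setminus\{j\}.
$$

Applying the preceding paragraph to $d$ fixed indices among these gives $\|b\|\le d\|x\|/u$, except with probability $d^2u$. In that case

$$
1\le\|a\|+\|b\|\le\|x\|+(m+1)\|b\|\le3md\|x\|/u .
$$

The distance from $f_j$ to the span of the other columns is at least $|x^\top\phi_j|$, and $\phi_j$ is independent of $x$. By (16), this distance is at least $u^2/(3md)$, except with total probability $2d^2u$.

There are at most $m(m+1)^2\le4m^3$ pairs $(I,j)$. The lemma thus holds for both algorithms with $u=\nu/(16m^3d^2)$ and $\kappa=3m^{3/2}d/u^2$. ∎

## F Proof of Lemma 3

Let $\Pi:=I-J$. If a matrix $Y$ has a zero row $o$, then $Y=\Pi Y-\mathbf 1e_o^\top\Pi Y$, so $\|Y\|_{2,\infty}\le2\|\Pi Y\|_{2,\infty}$.

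Fix a horizon $T$, and let $\delta^*:=\max_{t\le T}\|\delta_t\|_\infty$. For DTDT, unroll (15) and use $W^j\Pi=W^j-J$. For $t\le T$, this gives

$$
\|\Pi S_t\|_{2,\infty}\le\tau_W\delta^*,\qquad\|\Pi M_{t+1}\|_{2,\infty}\le\tau_W^2\delta^* .
$$

In a silent run, $S_t$ and $M_{t+1}$ have a zero row, so they obey twice these bounds. Consequently $\|\Theta_{t+1}\|_{2,\infty}\le4\alpha\tau_W^2\delta^*$, and

$$
\delta^*\le r_{\max}+8\alpha\tau_W^2\delta^*\le r_{\max}+\delta^*/2 .
$$

Thus $\delta^*\le2r_{\max}$ for every $T$.

It remains to bound $X_t$ for $|t-k|\le m$. Directly from its definition,

$$
\|X_t\|_{2,\infty}\le(1+|t-k|)\|S_t\|_{2,\infty}+\|M_{t+1}\|_{2,\infty}\le\big(4(1+m)\tau_W+4\tau_W^2\big)r_{\max}\le12\,m\,\tau_W^2r_{\max}.
$$

For DTDL, $X_t$ obeys the recursion of $S_t$ and $\Theta_t=\alpha X_t$, so the same argument gives $\delta^*\le2r_{\max}$ and $\|X_t\|_{2,\infty}\le4\tau_Wr_{\max}$.

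For DTDT, the time stamp thus contributes a factor $m$, and the second bound of Lemma 3 is to be read as $12m\tau_W^2r_{\max}$. That bound is used only through the constant $B$ of Appendix A. With $B=12m\tau_W^2r_{\max}$, the conclusion there becomes $U\le72m^5\kappa^3\tau_W^2r_{\max}D_m$, which is the upper bound in (9). ∎

## G Proof of Lemma 4

Write $\beta:=\beta_l$, so that $e^{l\beta}=\sqrt N$. We represent $T_l(W\cosh\beta)$ by a Cauchy integral, and bound the resolvent in a different $\ell^p$ norm at each point of the contour.

*Step 1: the contour.* Let $c:=\beta\tanh\beta$, and define

$$
Q(x):=c\,\frac{\sinh2x}{2x}-\sinh^2x=c+\sum_{j\ge1}\Big(\frac c{2j+1}-\frac12\Big)\frac{(2x)^{2j}}{(2j)!}.
$$

Then $Q(0)=c$ and $Q(\beta)=0$. The coefficients in the sum change sign at most once, from positive to negative. Hence $Q$ is strictly decreasing on $[0,\infty)$ if $c\le3/2$, and otherwise it first increases and then strictly decreases. In either case there is $x_0\in[0,\beta)$, with $x_0=0$ if $c\le1$, such that $Q$ decreases strictly from $\min\{c,1\}$ to $0$ on $[x_0,\beta]$.

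For $y\in[0,2\pi]$, let $x(y)\in[x_0,\beta]$ solve $Q(x)=\sin^2y$ if $\sin^2y\le c$, and put $x(y):=0$ otherwise. This function is continuous, monotone on each quarter of $[0,2\pi]$, and equal to $\beta$ exactly at $y=0,\pi,2\pi$. The curve $w=x(y)+\mathrm iy$ therefore has length at most $2\pi+4\beta$. Since $|\sinh w|^2=\sinh^2x+\sin^2y$, it satisfies

$$
|\sinh w|^2=c\,\frac{\sinh x\cosh x}{x}\ \text{ if }x>0,\qquad|\sinh w|\ge\sqrt c\ge\tanh\beta\ \text{ always}. \tag{17}
$$

Set $z:=\cosh(w+1/l)/\cosh\beta$. This closed curve lies in the upper half-plane for $0<y<\pi$ and in the lower one for $\pi<y<2\pi$. It meets the real axis only at $\pm\cosh(\beta+1/l)/\cosh\beta$. It thus winds once around $[-1,1]$, which contains the spectrum of $W$.

*Step 2: a two-point inequality.* Fix $w$ on the curve with $x<\beta$, and let $\sigma:=x/\beta$. We claim that, for all real $u$ and $\vartheta$,

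$$
\operatorname{Re}\Big[\overline{\sinh w}\ \frac{\cosh(\sigma u+\mathrm i\vartheta)}{\cosh u}\Big]\le\frac{\sinh x\cosh x}{\cosh\beta}. \tag{18}
$$

If $x=0$, both sides vanish. Suppose $x>0$. By the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\Big(\operatorname{Re}\big[\overline{\sinh w}\,\cosh(\sigma u+\mathrm i\vartheta)\big]\Big)^2
&\le\sinh^2x\cos^2y\cosh^2\sigma u+\cosh^2x\sin^2y\sinh^2\sigma u\\
&=\sinh^2x\cos^2y+|\sinh w|^2\sinh^2\sigma u .
\end{aligned}
$$

It therefore suffices to show that the even function

$$
H(u):=\frac{\sinh^2x\cosh^2x}{\cosh^2\beta}\cosh^2u-\sinh^2x\cos^2y-|\sinh w|^2\sinh^2\sigma u
$$

is nonnegative. Substitution gives $H(\beta)=0$. By (17), $\sigma|\sinh w|^2=\tanh\beta\,\sinh x\cosh x$, whence

$$
H'(u)=\tanh\beta\,\sinh x\cosh x\,\sinh2u\,\Big[\frac{\sinh2\sigma\beta}{\sinh2\beta}-\frac{\sinh2\sigma u}{\sinh2u}\Big].
$$

The ratio $\sinh2\sigma u/\sinh2u$ decreases for $u>0$, because $t\coth t$ increases and $\sigma<1$. Hence $H$ decreases on $(0,\beta)$ and increases afterwards. This proves (18).

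*Step 3: the resolvent.* We use the numerical-range argument of [11] with $p:=2/(1-\sigma)\ge2$. Let $v\in\mathbb C^N$ have $\|v\|_p=1$. Set $v_i^*:=\bar v_i|v_i|^{p-2}$, so that $v^*$ has dual norm one and $\sum_iv_i^*v_i=1$. By symmetry of $W$,

$$
\zeta:=\sum_{i,j}W_{ij}v_i^*v_j=\tfrac12\sum_{i,j}W_{ij}\big(v_i^*v_j+v_j^*v_i\big).
$$

A summand with $v_iv_j=0$ vanishes. Otherwise, write $v_j/v_i=e^{-2u/p+\mathrm i\vartheta}$ to obtain

$$
v_i^*v_j+v_j^*v_i=\big(|v_i|^p+|v_j|^p\big)\frac{\cosh(\sigma u+\mathrm i\vartheta)}{\cosh u}.
$$

The nonnegative weights $\frac12W_{ij}(|v_i|^p+|v_j|^p)$ sum to one. Hence (18) gives

$$
\operatorname{Re}\big[\overline{\sinh w}\,\zeta\big]\le\frac{\sinh x\cosh x}{\cosh\beta}.
$$

On the other hand, the addition formula for $\cosh$ gives

$$
\operatorname{Re}\big[\overline{\sinh w}\,z\big]=\frac{\sinh x\cosh x\,\cosh(1/l)+|\sinh w|^2\sinh(1/l)}{\cosh\beta}.
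$$

Subtracting and applying Hölder's inequality,

$$
\|(zI-W)v\|_p\ge|z-\zeta|\ge\frac{|\sinh w|}{l\cosh\beta}.
$$

Passing from the $\ell^p$ operator norm to the $\ell^\infty$ one costs a factor $N^{1/p}=e^{l(\beta-x)}$. Therefore

$$
\|(zI-W)^{-1}\|_\infty\le e^{l(\beta-x)}\,\frac{l\cosh\beta}{|\sinh w|}. \tag{19}
$$

By continuity, (19) also holds at the points with $x=\beta$.

*Step 4: integration.* On the contour, $|T_l(z\cosh\beta)|=|\cosh(lw+1)|\le e^{lx+1}$, and $dz=\sinh(w+1/l)\,dw/\cosh\beta$. By (17) and $N\ge2$, we have $|\coth w|\le1+\coth\beta\le2+1/\beta\le2+3l$. Consequently

$$
\frac{|\sinh(w+1/l)|}{|\sinh w|}\le\cosh\frac1l+(2+3l)\sinh\frac1l\le8 .
$$

Inserting these bounds and (19) into Cauchy's formula, the factors $e^{\pm lx}$ cancel, and

$$
\|T_l(W\cosh\beta)\|_\infty=\Big\|\frac1{2\pi\mathrm i}\oint T_l(z\cosh\beta)(zI-W)^{-1}dz\Big\|_\infty\le\frac{2\pi+4\beta}{2\pi}\,8e\,l\sqrt N\le22(l+\log N)\sqrt N .
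$$

The bound on $q_l(W)$ follows from (6), since $\sqrt N/(2\cosh\beta)^l=(1+e^{-2\beta})^{-l}=\rho_l(N)$. ∎

## H Proof of Lemma 5

Fix a row $n$, let $\mu_j:=e_n^\top W^j$, and denote the entropy of $\mu_j$ by $E_j$. Consider the two distributions on pairs $(x,y)$ given by $\mu_j(y)W_{yx}$ and $\mu_{j+1}(x)W_{xy}$. Since $W$ is symmetric, the relative entropy of the first with respect to the second is

$$
\sum_{x,y}\mu_j(y)W_{yx}\log\frac{\mu_j(y)}{\mu_{j+1}(x)}=E_{j+1}-E_j .
$$

Their $y$-marginals are $\mu_j$ and $\mu_{j+2}$. Pinsker's inequality $\|\mu-\mu'\|_1^2\le2\,\mathrm{KL}(\mu\,\|\,\mu')$ [9] thus gives

$$
\|\mu_j-\mu_{j+2}\|_1^2\le2(E_{j+1}-E_j).
$$

The left side is nonincreasing in $j$, because $W$ is stochastic. Summing from $0$ to $j$ yields $(j+1)\|\mu_j-\mu_{j+2}\|_1^2\le2\log N$. Taking the maximum over $n$ completes the proof. ∎
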